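# A NEARLY OPTIMAL CONVERGENCE RATE, INDEPENDENT OF ARRAY SIZE, FOR THREE-MODE ALTERNATING LEAST SQUARES WITH UNIFORMLY NONSINGULAR STEPS

Claude

*Autonomous unpublished manuscript*

The convergence theorem of Kroonenberg and de Leeuw for the TUCKALS3 algorithm is strengthened to a rate that is uniform in the data, the start and the size of the array. The data are scaled to unit norm, and the eigenvalues of the matrices inverted by the algorithm are assumed to stay above a threshold $\sigma^4$. For fixed numbers of components, the stationarity equations are then satisfied to within $\varepsilon$ after at most $\varepsilon^{-1}(\log 1/\varepsilon)^{O(1/\sigma^2)}$ iterations. The usual uniform estimate is of order $\varepsilon^{-2}$. For small fixed $\sigma$, an example shows that the new bound is optimal as $\varepsilon\to0$, up to a constant factor in the exponent of the logarithm. The same example shows that the threshold cannot be dispensed with. Under the threshold assumption the component matrices also converge for infinite square-summable arrays.

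Key words: three-mode principal component analysis, alternating least squares, simultaneous iteration, iteration complexity, quantitative Sard theorem.

## 1. The Convergence Problem and Earlier Results

The three-mode principal component model is due to Tucker [1966]. Kroonenberg & de Leeuw [1980] fitted it by least squares with the TUCKALS3 algorithm, which applies one step of simultaneous iteration to each mode in turn. Their convergence theorem says that the fit increases and that all limit points are stationary. It assumes that certain small matrices are positive definite, and their program tests this by comparing the eigenvalues with a threshold. The theorem gives no rate.

Li, Wang & Yang [2026] noted gaps in the original argument and gave a new analysis, which also covers complex data. Li & Zhang [2019] used the Łojasiewicz inequality to prove convergence of the whole sequence, under a nonsingularity condition or after a shift, and obtained a linear rate at suitably nondegenerate limits. With one component per mode the algorithm is the higher-order power method. For this case see Uschmajew [2015] on convergence, and Hu & Li [2018] on eventual rates. Xu [2018] treated the variant which solves each eigenproblem completely.

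The rates in these papers apply from an unspecified iteration onwards, with constants that depend on the array. They do not bound the number of iterations needed for a given accuracy. The best bound known to us that holds uniformly over arrays of all sizes comes from comparing the squared gradient with the gain in fit; see Sun, Bhat, Wang & Huang [2025] for such a comparison. It allows on the order of $\varepsilon^{-2}$ iterations before the gradient falls below $\varepsilon$.

Bounds on the length of gradient trajectories lead to the better order $\varepsilon^{-1}$. However, their constants depend on the function [Josz, 2023], or grow exponentially with the number of variables [D'Acunto & Kurdyka, 2021].

We show that the threshold test by itself reduces the uniform exponent from 2 to 1, at the price of a logarithmic factor, however large the array may be. No eigenvalue gap, nondegenerate Hessian or genericity is needed. We also show that neither the exponent 1 nor the logarithmic factor can be avoided.

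## 2. The Model and the Algorithm

Let $Z$ be a real $l\times m\times n$ array. Any of $l,m,n$ may be countably infinite, provided that $Z$ is square-summable. We write $\|\cdot\|$ for the euclidean norm of an array, a matrix or a tuple of matrices. We write $|\cdot|$ for the spectral norm of a matrix, or the largest spectral norm in a tuple. Scaling $Z$ does not change the iterates, so we assume throughout that $\|Z\|=1$.

The unfoldings $Z_1,Z_2,Z_3$ have orders $l\times mn$, $m\times nl$ and $n\times lm$. The component matrices $G,H,E$ have finite numbers of columns $s,t,u$, and we put $\nu=s+t+u$. We collect them in a triple $W=(W_1,W_2,W_3)=(G,H,E)$, reading subscripts modulo 3. With an $s\times t\times u$ core $C$, the loss is

$$f(W,C)=\|Z_1-GC_1(H\otimes E)'\|^2 .$$

This expression is defined for arbitrary matrices. If $G,H,E$ are columnwise orthonormal, the best core is $C_1=G'Z_1(H\otimes E)$, and the loss equals $1-p(W)$. Here the fit is

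$$p(W)=\operatorname{tr}G'PG=\operatorname{tr}H'QH=\operatorname{tr}E'RE,$$

with

$$P=Z_1(HH'\otimes EE')Z_1',\quad Q=Z_2(EE'\otimes GG')Z_2',\quad R=Z_3(GG'\otimes HH')Z_3'.$$

The *residual* $r(W)\ge0$ of the stationarity equations is given by

$$r(W)^2=\|(I-GG')PG\|^2+\|(I-HH')QH\|^2+\|(I-EE')RE\|^2 .$$

At an orthonormal triple with its best core we have $\partial f/\partial C=0$ and $\partial f/\partial G=-2(I-GG')PG$, and similarly for $H$ and $E$. Hence

$$\|\nabla f(W,C)\|=2r(W). \tag{1}$$

The $G$ substep of TUCKALS3 is

$$G^+=PGB^{-1/2},\qquad B=G'P^2G. \tag{2}$$

A *sweep* consists of this substep followed by the corresponding $H$ and $E$ substeps, each using the latest matrices. Starting from any orthonormal triple $W^0$, sweep $i$ takes $W^i$ to $W^{i+1}$. We put $p_i=p(W^i)$ and $r_i=r(W^i)$.

For $0<\sigma\le1$, we call a sweep *$\sigma$-regular* if the three matrices $B$ occurring in it have all their eigenvalues at least $\sigma^4$. This is the test of Kroonenberg & de Leeuw [1980, Section 6], with the threshold given a name.

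Regularity can sometimes be guaranteed in advance. Suppose that $p_0$ exceeds by at least $\sigma^2$ every fit attainable with one component fewer in some mode. Since $p-\lambda_{\min}(G'PG)$ is such a fit and $p$ never decreases, we have $B\succeq(G'PG)^2\succeq\sigma^4I$ throughout, and likewise in the other modes. In particular, for $s=t=u=1$ every run with $p_0>0$ is $\sqrt{p_0}$-regular.

Part (a) of the following lemma is a sufficient-increase estimate of a familiar kind [cf. Li & Zhang, 2019]. All proofs are in the Appendix.

**Lemma 1.** *Let sweep $i$ be $\sigma$-regular.*

*(a) No substep decreases $p$. With $\delta_i=(p_{i+1}-p_i)^{1/2}$,*

$$r_i\le4\|W^{i+1}-W^i\|\le4\delta_i/\sigma .$$

*(b) The substep (2) can be written as $G^+=\sigma^{-1}Z_1(H\otimes E)D_1$, where $D_1$ is a $tu\times s$ matrix with $|D_1|\le1$. The other two substeps have corresponding representations with matrices $D_2$ and $D_3$.*

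Since $\sum\delta_i^2\le1$, part (a) shows that at most $16/(\sigma\varepsilon)^2$ sweeps of a $\sigma$-regular run have $r_i\ge\varepsilon$. This is the estimate to be improved.

## 3. The Rate of Convergence

From here on $c$ denotes a positive absolute constant, whose value may change between occurrences.

**Theorem 1.** *Let $Z$ be an array of unit norm and of any size, let $W^0$ be any orthonormal triple, and suppose that sweeps $0,\dots,k-1$ are $\sigma$-regular. Put*

$$M=576(s+t+u)/\sigma^2+4stu+2 .$$

*(a) Each of the sums $\sum_{i<k}r_i$, $\sum_{i<k}\delta_i$ and $\sum_{i<k}\|W^{i+1}-W^i\|$ is at most $(c\log2k)^M$. In particular,*

$$\min_{i<k}r_i\le\frac{(c\log2k)^M}{k}.$$

*(b) For $0<\varepsilon\le1$, the number of $i<k$ for which any of $r_i$, $\delta_i$, $\|W^{i+1}-W^i\|$ is at least $\varepsilon$ does not exceed*

$$\frac1\varepsilon\Big(c\log\frac2\varepsilon\Big)^M .$$

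Neither bound contains $l$, $m$ or $n$. Part (b) counts all sweeps with a large residual, including those that occur after the algorithm has lingered near a saddle point and moved on.

Part (b) also applies to the customary rule of stopping when a sweep gains less than a tolerance $\tau$ in fit. In a $\sigma$-regular run this happens within $\tau^{-1/2}$ sweeps, up to the logarithmic factor. Monotonicity alone gives $\tau^{-1}$.

For infinite arrays the orthonormal triples do not form a compact set, so the classical argument does not even supply a limit point. The method behind Theorem 1 overcomes this.

**Theorem 2.** *Let $Z$ be a finite or infinite array of unit norm. If all sweeps are $\sigma$-regular for one $\sigma>0$, then $\sum_i\|W^{i+1}-W^i\|<\infty$, and $W^i$ converges in norm to a stationary point.*

For finite arrays this conclusion belongs to the Łojasiewicz theory cited in Section 1. Our addition is the infinite case.

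## 4. Towards a Proof of the Rate

The proof has two ingredients. The first says that a triple which moves little during a regular sweep lies close to an analytic family with a bounded number of parameters. The reason is that each unfolding has fewer than $576/\sigma^2$ singular values above $\sigma/24$. In the remaining directions, the equations of Lemma 1(b) define a contraction.

This is a global Lyapunov–Schmidt reduction in the manner of Amann & Zehnder [1980]. By treating $D_1,D_2,D_3$ as free parameters, we obtain one family which serves for all regular sweeps at once.

**Lemma 2.** *Given $Z,s,t,u$ and $\sigma$, there is a space of tuples $y$ of real matrices, of dimension at most $576\nu/\sigma^2+3stu$, on which $\|y\|\le\sqrt{2\nu}\,|y|$. On this space there are triple-valued maps $\Psi_d$, $d=1,2,\dots,\infty$, with the following properties.*

*(a) For finite $d$, $\Psi_d$ is a polynomial of degree at most $d$. The map $\Psi_\infty$ is defined and analytic for $|y|<2$. For $|y|\le1$, every $d$ and every direction $v$,*

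$$|\Psi_d(y)|\le6,\qquad|\Psi_d(y)-\Psi_\infty(y)|\le3\cdot2^{-d},\qquad|\partial_v\Psi_d(y)|\le24|v| .$$

*(b) For each $\sigma$-regular sweep $i$ there is a $y_i$ with $|y_i|\le1$ and*

$$|W^i-\Psi_\infty(y_i)|\le4\|W^{i+1}-W^i\| .$$

At accuracy $\varepsilon$ we may therefore replace the loss by a polynomial of degree $O(\log1/\varepsilon)$ in boundedly many variables.

The second ingredient says that a polynomial takes few values at points where its gradient is small. This principle, and its combination with polynomial approximation, are due to Yomdin [1983]; see also Yomdin & Comte [2004]. We need the discrete form below. Its proof adapts the valley-line argument of D'Acunto & Kurdyka [2021].

**Lemma 3.** *Let $q$ be a polynomial of degree at most $d$ on $\mathbb R^N$, where $d\ge2$, and let $\alpha,\rho\ge1$. Let $J_i$ be intervals with disjoint interiors and lengths $\delta_i^2$, where $0<\delta_i\le1$. Suppose that there are points $x_i$ with*

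$$\|x_i\|\le\rho,\qquad\|\nabla q(x_i)\|\le\alpha\delta_i,\qquad|v-q(x_i)|\le\alpha\delta_i^2\quad\text{for all }v\in J_i .$$

*Then $\sum_i\delta_i\le6\pi\alpha\rho(N+2)(2d+1)^{N+2}$.*

In the application, $J_i$ is the interval of loss values traversed in sweep $i$. The intervals have disjoint interiors because the algorithm is monotone.

## 5. A Special Case: The Tucker2 Model

In the Tucker2 model the third mode is left unreduced. Thus $E=I$, the $E$ substep is omitted, and $W=(G,H)$. Regularity and the residual refer to the two remaining modes.

Putting $u=n$ in Theorem 1 would bring back a dependence on the size of the array. A different choice of parameters avoids this.

**Theorem 3.** *For $\sigma$-regular runs of the Tucker2 algorithm on an array of unit norm, Theorems 1 and 2 hold with*

$$M=108^2(s+t)/\sigma^4+s^2+t^2+2 .$$

## 6. An Example: Arrays with Slow Convergence

We return to TUCKALS3. The matrices $B$ can be nonsingular only if

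$$s\le tu,\qquad t\le su,\qquad u\le st. \tag{3}$$

For all such numbers of components, Theorem 1 is close to the truth.

**Theorem 4.** *Fix $s,t,u$ satisfying (3). There is a $\beta\in(0,1]$, depending only on $s,t,u$ and equal to 1 when $s=t=u=1$, for which the following hold.*

*(a) Fix $0<\sigma\le\beta/8$. For every sufficiently small $\varepsilon$ there are a finite array of unit norm and a start such that all sweeps are $\sigma$-regular and*

$$r_i\ge\varepsilon\quad\text{for all }\ 0\le i\le\varepsilon^{-1}(\log1/\varepsilon)^{\beta^2/(16\sigma^2)} .$$

*(b) For every sufficiently small $\varepsilon$ there are a finite array of unit norm and a start such that all sweeps are $\sigma$-regular for some $\sigma$ with $\sigma^{-2}=O(\log1/\varepsilon)$, and*

$$r_i\ge\varepsilon\quad\text{for all }\ 0\le i\le\varepsilon^{-2}(\log1/\varepsilon)^{-91} .$$

Together, Theorems 1 and 4(a) determine the worst-case number of sweeps needed to reach $r_i<\varepsilon$ in a $\sigma$-regular run. For fixed $s,t,u$ and small fixed $\sigma$, it is

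$$\varepsilon^{-1}(\log1/\varepsilon)^{\Theta(1/\sigma^2)}\qquad(\varepsilon\to0),$$

where the constants in the exponent depend only on $s,t,u$. Part (b) shows that mere nonsingularity cannot replace the threshold in Theorem 1.

### The Arrays

The example works like a train of gears. A tiny term in the fit turns the first gear, and the other terms force each gear to turn $d$ times as fast as the one before. Similar multiplications of frequency occur in Nesterov's Chebyshev–Rosenbrock function [see Jarre, 2013] and in the clockwork model of Kaplan & Rattazzi [2016]. Here the gears must be realized by a trilinear form whose norm stays bounded as $d$ grows.

Take integers $K\ge1$ and $d\ge2$, and put

$$b=K+2,\qquad\mu=\frac1{100b^3d},\qquad0<\eta\le\mu^{12d}.$$

Define the index sets

$$\mathcal I_0=\{0,1,d,\dots,d^K\},\qquad\mathcal I=\{0\}\cup\{ad^j:1\le a\le d,\ 0\le j<K\}.$$

Thus $\mathcal I_0$ has $b$ elements. Let $g$ and $h$ be complex vectors indexed by $\mathcal I$. Let $e$ be a complex vector with one coordinate $e_*$, and a coordinate $e_{v,w}$ for each ordered pair of distinct $v,w\in\mathcal I_0$. Put

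$$T_0=e_*\sum_{w\in\mathcal I_0}g_wh_w+b^{-1/2}\sum_{v,w\in\mathcal I_0,\ v\ne w}g_vh_we_{v,w},$$

$$T_1=e_*\sum_{w\in\mathcal I\setminus\mathcal I_0}g_wh_w+\sum_{j=0}^{K-1}\sum_{a=1}^{d-1}g_{(a+1)d^j}\,h_{ad^j}\,e_{d^j,0},$$

$$T=T_0+\mu T_1,\qquad L=\operatorname{Re}(T+\eta\,g_1h_0e_*).$$

In the real and imaginary parts of $g,h,e$, the function $L$ is a real trilinear form. Let $z$ be the norm of its coefficient array, and let $Z$ be that array divided by $z$.

**Lemma 4.** *Let $s=t=u=1$ and $\varepsilon=\eta/(1200\,b^5d^K)$. For this $Z$ there is a start from which all sweeps are $(8b)^{-1/2}$-regular and*

$$r_i\ge\varepsilon\quad\text{for all }\ 0\le i\le\frac{d^K}{10^8\,b^{13}\,\varepsilon}.$$

## 7. Final Remarks

The threshold test was introduced to keep the TUCKALS3 step well defined and continuous. The results above show that it also controls the worst-case speed of the algorithm, with no reference to the number of levels in any mode.

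The numerical constants are large. Theorem 1 improves on the elementary estimate only for very small $\varepsilon$, and should be read as a statement about the order of the worst case. The exponents of the logarithm in Theorems 1 and 4 agree in their dependence on $\sigma$, but we have not determined their best dependence on $s,t,u$, nor the best power of $\sigma$ in Theorem 3. Like the original convergence theorem, our results concern stationarity and give no guarantee of a global maximum.

## Appendix

### Proof of Lemma 1

Put $S=B^{1/2}$ and $\Delta G=G^+-G$. Then $PG=G^+S$ and $\sigma^2I\preceq S\preceq I$. Since $G$ and $G^+$ are orthonormal,

$$\operatorname{tr}(\Delta G\,S\,\Delta G')=2\operatorname{tr}S-2\operatorname{tr}G'PG=2\operatorname{tr}\Delta G'PG .$$

The gain in fit is $2\operatorname{tr}\Delta G'PG+\operatorname{tr}\Delta G'P\Delta G$, which is therefore at least $\sigma^2\|\Delta G\|^2$. Adding over the three substeps gives $\delta_i^2\ge\sigma^2\|W^{i+1}-W^i\|^2$.

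Next, $(I-GG')PG=(I-GG')\Delta G\,S$ has norm at most $\|\Delta G\|$. The same reasoning applies in the other substeps, but there $Q$ and $R$ are evaluated at updated matrices. Since $\|Z\|=1$, the updates change $Q$ by at most $2\|\Delta G\|$ and $R$ by at most $2\|\Delta G\|+2\|\Delta H\|$ in euclidean norm. The three parts of the residual at $W^i$ are thus bounded by

$$\|\Delta G\|,\qquad\|\Delta H\|+2\|\Delta G\|,\qquad\|\Delta E\|+2\|\Delta G\|+2\|\Delta H\| .$$

Hence $r_i^2\le(1+5+9)\|W^{i+1}-W^i\|^2$, which proves (a).

For (b), take $D_1=\sigma(H\otimes E)'Z_1'GS^{-1}$. The representation follows from (2). For every vector $x$,

$$\|D_1x\|^2=\sigma^2(GS^{-1}x)'(G^+x)\le\|x\|^2 .$$

The other modes are treated in the same way. ∎

### Proof of Lemma 2

Let the columns of $U_a$ be orthonormal left singular vectors of $Z_a$ for the singular values above $\sigma/24$. There are at most $576/\sigma^2$ of them. The remainder $\tilde Z_a=(I-U_aU_a')Z_a$ satisfies $|\tilde Z_a|\le\sigma/24$.

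Let $y=(F_1,F_2,F_3,D_1,D_2,D_3)$, where $F_a$ has the order of $U_a'W_a$ and $D_a$ has the order given in Lemma 1(b). The bound on the dimension is immediate. The six matrices have $2\nu$ columns in all, so $\|y\|\le\sqrt{2\nu}|y|$. Define

$$\Phi_y(W)_a=U_aF_a+\sigma^{-1}\tilde Z_a(W_{a+1}\otimes W_{a+2})D_a,\qquad a=1,2,3. \tag{4}$$

(a) Allow complex entries, with $|y|\le2$ and $|W|\le3$. Then

$$|\Phi_y(W)|\le2+\frac{9\cdot2}{24}<3,$$

and the Lipschitz constant of $\Phi_y$ in $W$ is at most $6\cdot2/24=1/2$. So $\Phi_y$ has a unique fixed point $\Psi_\infty(y)$ in this complete ball.

The iterates of $\Phi_y$ started at zero are polynomials in $y$ with real coefficients, and they converge uniformly. Therefore $\Psi_\infty$ is holomorphic for $|y|<2$, bounded by 3, and real for real $y$.

By Cauchy's estimate on complex lines through the origin, its homogeneous Taylor term of degree $j$ has norm at most $3(|y|/2)^j$. Let $\Psi_d$ be the sum of the terms of degree at most $d$. Summing geometric series gives the first two bounds, and also gives $|\Psi_d(y)|\le12$ for $|y|\le3/2$. Cauchy's estimate on discs of radius $1/2$ then gives the third bound.

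(b) Choose $F_a=U_a'W_a^i$, and take $D_a$ from Lemma 1(b). The resulting $y_i$ has $|y_i|\le1$. Let $Y_a$ be the Kronecker product actually used in substep $a$, so that

$$(I-U_aU_a')W_a^{i+1}=\sigma^{-1}\tilde Z_aY_aD_a .$$

Then

$$W_a^i-\Phi_{y_i}(W^i)_a=(I-U_aU_a')(W_a^i-W_a^{i+1})+\sigma^{-1}\tilde Z_a(Y_a-W^i_{a+1}\otimes W^i_{a+2})D_a .$$

The spectral norm of the right side is at most $(1+2/24)\|W^{i+1}-W^i\|$. Since the contraction factor is $1/2$,

$$|W^i-\Psi_\infty(y_i)|\le2|W^i-\Phi_{y_i}(W^i)|\le4\|W^{i+1}-W^i\| .\qquad∎$$

### Proof of Lemma 3

a. For a polynomial $q$ of degree at most $d$ on $\mathbb R^N$, put

$$\varphi(v)=\inf\{\|\nabla q(x)\|:\ \|x\|\le\rho,\ q(x)=v\},$$

with $\inf\emptyset=\infty$. This function is lower semicontinuous, hence measurable. We first show that

$$\int\frac{dv}{\varphi(v)}\le2\pi\rho N(2d+1)^N. \tag{5}$$

By rescaling we may take $\rho=1$. Fix $\tau>0$, and let

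$$\psi_0=(1+\|x\|^2)^2(\|\nabla q\|^2+2\tau).$$

By Sard's theorem, the map $(x,\lambda)\mapsto\lambda\nabla q(x)-\nabla\psi_0(x)$ from $\mathbb R^{N+1}$ to $\mathbb R^N$ has a regular value $w$ with $\|w\|\le\tau$. Put $\psi=\psi_0+w'x$. Then

$$\Gamma=\{(x,\lambda):\nabla\psi(x)=\lambda\nabla q(x)\}$$

is a smooth curve, possibly empty, defined by $N$ equations of degree at most $2d+1$. Moreover,

$$\psi\ge(1+\|x\|^2)^2(\|\nabla q\|^2+\tau)\ \text{ everywhere},\qquad\psi\le4\|\nabla q\|^2+9\tau\ \text{ for }\|x\|\le1 .$$

Let $v$ be a regular value of $q$ with $\varphi(v)<\infty$. The function $\psi$ is coercive, so it attains a minimum on $\{q=v\}$. This minimum is at most $4\varphi(v)^2+9\tau$, and the minimizer together with its Lagrange multiplier is a point of $\Gamma$. Almost every $v$ is regular. The change of variables formula with multiplicities therefore gives

$$\int\frac{dv}{(4\varphi(v)^2+9\tau)^{1/2}}\le\int_\Gamma\frac{|dq|}{\sqrt\psi}\le\int_\Gamma\frac{\|dx\|}{1+\|x\|^2}\le\sum_{j=1}^N\int_\Gamma\frac{|dx_j|}{1+x_j^2}.$$

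Almost every real number is a regular value of the coordinate $x_j$ on $\Gamma$. The points of $\Gamma$ at which $x_j$ takes such a value are nondegenerate solutions of $N$ polynomial equations in the other $N$ unknowns. By Bézout's theorem there are at most $(2d+1)^N$ of them. Each integral in the last sum is thus at most $\pi(2d+1)^N$. Letting $\tau\downarrow0$ proves (5).

b. Apply (5) to $\tilde q(x,z_1,z_2)=q(x)+\alpha z_1z_2$, on the ball of radius $\sqrt3\rho$ in $\mathbb R^{N+2}$. For $v\in J_i$, take

$$x=x_i,\qquad z_1=\delta_i,\qquad z_2=\frac{v-q(x_i)}{\alpha\delta_i}.$$

Then $|z_2|\le\delta_i$. So this point lies in the ball, and at it $\tilde q=v$ and $\|\nabla\tilde q\|\le\sqrt3\alpha\delta_i$. Hence $J_i$ contributes at least $\delta_i/(\sqrt3\alpha)$ to the integral. Summing over $i$ gives the lemma. ∎

### Proof of Theorem 1

Put $\xi_i=4\delta_i/\sigma$. By Lemma 1, $\xi_i$ bounds each of the three quantities in the theorem. It suffices to prove that, for $0<\varepsilon\le1$,

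$$\sum_{i<k,\ \xi_i\ge\varepsilon}\xi_i\le\big(c\log(2/\varepsilon)\big)^M. \tag{6}$$

Indeed, (b) follows on dividing by $\varepsilon$. Part (a) follows on taking $\varepsilon=1/k$, since the omitted terms then add up to at most 1.

a. Let $d=\lceil\log_2(3/\varepsilon)\rceil$, and define

$$q(y,C)=f(\Psi_d(y),C).$$

This is a polynomial of degree at most $6d+2$ in $N\le M-2$ variables. Let $C^i$ be the best core for $W^i$, and put $x_i=(y_i,C^i)$. Since $\|C^i\|\le1$, we have $\|x_i\|\le\rho=\sqrt{2\nu+1}$.

If $\xi_i\ge\varepsilon$, Lemmas 1 and 2 give $|W^i-\Psi_d(y_i)|\le\xi_i+\varepsilon\le2\xi_i$. A triple has $\nu$ columns, so

$$\|W^i-\Psi_d(y_i)\|\le2\sqrt\nu\,\xi_i. \tag{7}$$

b. The model $GC_1(H\otimes E)'$ is linear in each of its four arguments, and its norm is at most $|G|\,|H|\,|E|\,\|C\|$. Spectral norms do not exceed euclidean norms. Consequently, on the convex set $\{|W|\le6,\ \|C\|\le1\}$, the Hessian of $f$ has euclidean operator norm bounded by an absolute constant.

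By (1), $\|\nabla f(W^i,C^i)\|\le2\xi_i$. Taylor's formula and (7) now give

$$\|\nabla f(\Psi_d(y_i),C^i)\|\le c\sqrt\nu\,\xi_i,\qquad|q(x_i)-(1-p_i)|\le c\nu\xi_i^2 .$$

By Lemma 2(a), the derivative of $\Psi_d$ at $y_i$ has euclidean operator norm at most $24\sqrt\nu$. Thus $\|\nabla q(x_i)\|\le c\nu\xi_i$.

Let $J_i=[1-p_{i+1},1-p_i]$. With $\alpha=c\nu/\sigma^2$ and $c$ large enough, we have shown that

$$\|\nabla q(x_i)\|\le\alpha\delta_i,\qquad|v-q(x_i)|\le\alpha\delta_i^2\quad(v\in J_i). \tag{8}$$

c. The intervals $J_i$ have disjoint interiors and lengths $\delta_i^2$. By Lemma 3, the left side of (6) is at most

$$\frac4\sigma\cdot6\pi\alpha\rho(N+2)(12d+5)^{N+2}\le cM^4(12d+5)^M .$$

Since $M^4\le16^M$ and $d\le c\log(2/\varepsilon)$, this proves (6). ∎

### Proof of Theorem 2

Take $q(y,C)=f(\Psi_\infty(y),C)$. This is a real analytic function of finitely many variables, defined near the compact set $\mathcal K=\{|y|\le1,\ \|C\|\le1\}$. There is now no truncation error, so (7) and (8) hold for every $i$.

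Let $p_\infty=\lim p_i$, $v=1-p_\infty$ and $\gamma_i=p_\infty-p_i$. The gradient inequality of Łojasiewicz [1965], together with compactness, gives $\theta\in[1/2,1)$ and $A>0$ such that

$$|q(x)-v|^\theta\le A\|\nabla q(x)\|$$

for all $x\in\mathcal K$ with $|q(x)-v|$ sufficiently small.

By (8), $q(x_i)\to v$ and $\gamma_i\le|q(x_i)-v|+\alpha\delta_i^2$. Since $2\theta\ge1$ and $\delta_i\le1$, there is a constant $A_1$ with $\gamma_i^\theta\le A_1\delta_i$ for all large $i$. For such $i$ with $\delta_i>0$,

$$\delta_i=\frac{\gamma_i-\gamma_{i+1}}{\delta_i}\le A_1\frac{\gamma_i-\gamma_{i+1}}{\gamma_i^\theta}\le\frac{A_1}{1-\theta}\big(\gamma_i^{1-\theta}-\gamma_{i+1}^{1-\theta}\big).$$

Thus $\sum\delta_i<\infty$. By Lemma 1 the sequence $W^i$ has finite length, and hence converges. Its limit is orthonormal. It is stationary because $r$ is continuous and $r_i\to0$. ∎

### Proof of Theorem 3

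The proof of Lemma 1(a) applies with $E=I$ and the third substep omitted. In place of Lemma 1(b), write

$$G^+=\sigma^{-2}PGD_1,\qquad D_1=\sigma^2B^{-1/2},$$

and similarly for $H^+$. Now $D_1$ and $D_2$ have orders $s\times s$ and $t\times t$, and spectral norms at most 1.

Define $U_a$ and $\tilde Z_a$ with the cutoff $\sigma^2/108$, and replace (4) by

$$\Phi_y(W)_1=U_1F_1+\sigma^{-2}\tilde Z_1(HH'\otimes I)Z_1'GD_1,$$

$$\Phi_y(W)_2=U_2F_2+\sigma^{-2}\tilde Z_2(I\otimes GG')Z_2'HD_2 .$$

For complex matrices the prime denotes transposition without conjugation. For $|y|\le2$ and $|W|\le3$, the cubic terms have norm and Lipschitz constant at most $54/108=1/2$. With $F_a=U_a'W_a^i$ we have

$$|W^i-\Phi_{y_i}(W^i)|\le(1+2/108)\|W^{i+1}-W^i\| .$$

So Lemma 2 holds, with at most $M-2$ parameters.

For the loss take $f(W)=\|Z_1-GG'Z_1(HH'\otimes I)\|^2$. It has degree at most 8, and its Hessian is bounded by an absolute constant for $|W|\le6$. It arises from the earlier loss by substituting $C_1=G'Z_1(H\otimes I)$. At orthonormal pairs the derivative with respect to the core vanishes, so $f=1-p$ and $\|\nabla f\|=2r$ still hold there.

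The proofs of Theorems 1 and 2 now apply to $q=f\circ\Psi_d$, with $x_i=y_i$ and with degree $8d$ in place of $6d+2$. ∎

### Proof of Lemma 4

A *unit triple* is a triple $x=(g,h,e)$ of unit vectors. We write $x^\circ$ for the triple of absolute values of its coordinates.

The coefficients of $T$ are nonnegative. Hence the maximum $\Lambda$ of $|T|$ over unit triples is attained at a nonnegative triple $x^*$. Let $\Omega$ be the set of unit triples with $\operatorname{Re}T(x)\ge\Lambda-\eta$. For $x\in\Omega$ we also have $T(x^\circ)\ge\Lambda-\eta$.

a. *The coordinates indexed by $\mathcal I_0$ are large on $\Omega$.* For a nonnegative unit triple, put

$$S=\sum_{w\in\mathcal I_0}g_wh_w\le1,\qquad V=\sum_{w\in\mathcal I_0}(g_wh_w-S/b)^2,\qquad\Lambda_0=(1+b^{-1}-b^{-2})^{1/2}.$$

The Cauchy–Schwarz inequality in $e$ gives

$$T_0^2\le S^2+\frac1b\Big(1-\sum_{w\in\mathcal I_0}g_w^2h_w^2\Big)=\Lambda_0^2-(1-S^2)(1-b^{-2})-\frac Vb. \tag{9}$$

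The value $T_0=\Lambda_0$ is attained with $g_w=h_w=b^{-1/2}$ on $\mathcal I_0$ and a suitable nonnegative $e$.

Each of the two parts of $T_1$ has absolute value at most 1 on unit triples, because no coordinate of $g$ or $h$ occurs twice in it. Thus $\Lambda_0\le\Lambda\le\Lambda_0+2\mu$, where $1\le\Lambda_0\le1.11$.

For $x\in\Omega$ it follows that $T_0(x^\circ)\ge\Lambda_0-3\mu$, and so $T_0(x^\circ)^2\ge\Lambda_0^2-7\mu$. By (9), at $x^\circ$ we have $1-S\le8\mu$ and $V\le7b\mu\le(0.2/b)^2$. Hence $|g_wh_w|\ge S/b-\sqrt V\ge1/(2b)$, and

$$|g_w|,\ |h_w|\ge\frac1{2b}\qquad(w\in\mathcal I_0). \tag{10}$$

b. *No coordinate is very small on $\Omega$.* It suffices to consider nonnegative triples in $\Omega$. The vector $A=T(\cdot,h,e)$ satisfies $\|A\|\le\Lambda$ and $g'A\ge\Lambda-\eta$. Therefore $\|\Lambda g-A\|^2\le2\Lambda\eta$, and the same holds in the other two modes.

Suppose that $\kappa x_1x_2x_3$ is a term of $T$, with its three coordinates listed in any order. Since $1\le\Lambda\le2$, we obtain

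$$x_1\ge\tfrac12\kappa x_2x_3-\sqrt{2\eta},\qquad\text{where }\sqrt{2\eta}\le\mu^{4d}. \tag{11}$$

Applied to the terms of $T_0$, (10) and (11) show that $e_*\ge1/(10b^2)$ and that every coordinate of $e$ is at least $4\mu$.

Now apply (11) to the terms of $\mu T_1$ along the chain

$$h_{d^j},\ g_{2d^j},\ h_{2d^j},\ \dots,\ g_{(d-1)d^j},\ h_{(d-1)d^j}.$$

If one member is at least $\gamma$, where $\gamma\ge\mu^{4d-2}$, the next is at least $2\mu^2\gamma-\mu^{4d}\ge\mu^2\gamma$. The first member is at least $\mu$, and there are $2(d-2)$ links. Hence all coordinates of $g$ and $h$ are at least $\mu^{4d}$.

It follows that on $\Omega$ every term of $T$ has absolute value at least $\mu^{8d+2}\ge\mu^{9d}$. Also, the products $\zeta_w=g_wh_0e_*$ are nonzero on $\Omega$, and

$$|\zeta_w|\ge\omega:=\frac1{40b^4}\qquad(w\in\mathcal I_0). \tag{12}$$

c. *The phases are locked on $\Omega$.* We have $T(x^\circ)-\operatorname{Re}T(x)\le\eta$. A term of $T$ with argument $\phi\in[-\pi,\pi]$ contributes at least $\mu^{9d}(1-\cos\phi)\ge\mu^{9d}\phi^2/5$ to the left side. So every term has $|\phi|\le\mu$.

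Let $\theta_w=\arg\zeta_w$. Modulo $2\pi$, the difference $\theta_{(a+1)d^j}-\theta_{ad^j}-\theta_{d^j}$ equals

$$\arg(g_{(a+1)d^j}h_{ad^j}e_{d^j,0})-\arg(g_{ad^j}h_{ad^j}e_*)-\arg(g_{d^j}h_0e_{d^j,0}).$$

All three monomials occur in $T$. Summing over $a=1,\dots,d-1$ gives

$$\operatorname{dist}(\theta_{d^{j+1}}-d\,\theta_{d^j},\,2\pi\mathbb Z)\le3d\mu\le1/900. \tag{13}$$

d. *The run stays in $\Omega$.* Consider the rotation through an angle $\tau$ which multiplies $g_w$ by $\exp(\mathrm iw\tau)$, $h_w$ by $\exp(-\mathrm iw\tau)$ and $e_{v,w}$ by $\exp(\mathrm i(w-v)\tau)$, and which fixes $e_*$. It leaves $T$ unchanged and multiplies $\zeta_1$ by $\exp(\mathrm i\tau)$.

Let the start $x^0$ be $x^*$ rotated through $\pi/2$. Then $\theta_1=\pi/2$ and $L(x^0)=\Lambda$.

The monomials defining $L$ are distinct, and each complex monomial yields four real ones. So

$$z^2\le4(2b-1+2Kd\mu^2+\eta^2)\le8b .$$

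In real coordinates put $A=Z_1(h\otimes e)$. As long as $A'g>0$, the substep (2) is $g^+=A/\|A\|$, which does not decrease $L$. The same holds in the other modes. Thus $\Lambda\le L\le\Lambda+\eta$ throughout the run, and all iterates $x^i$ lie in $\Omega$.

Furthermore $B=\|A\|^2(A'g)^2\ge z^{-4}$. All sweeps are therefore $z^{-1}$-regular, and hence $(8b)^{-1/2}$-regular. Since $p=L^2/z^2$, Lemma 1(a) with $\sigma=1/z$ gives

$$\sum_i\|x^{i+1}-x^i\|^2\le(\Lambda+\eta)^2-\Lambda^2\le3\eta. \tag{14}$$

e. *The first phase turns slowly.* In sweep $i$, each $\zeta_{d^j}$ changes by at most $2\|x^{i+1}-x^i\|$. By (12), we can choose real values of $\theta_{d^j}$ along the run whose increments are at most $\pi\|x^{i+1}-x^i\|/\omega$ in absolute value. By (14), these increments are smaller than $1/d$.

The difference $\theta_{d^{j+1}}-d\theta_{d^j}$ then changes by less than 2 in each sweep. By (13), it must stay within $1/900$ of one fixed multiple of $2\pi$.

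Let $\Theta_j$ be the total change of $\theta_{d^j}$ over the first $k$ sweeps. We have just shown that $|\Theta_{j+1}-d\Theta_j|\le1/450$. Using (14) and the Cauchy–Schwarz inequality, we get

$$|\Theta_0|\le\frac{|\Theta_K|}{d^K}+\frac1{450}\le\frac{\pi\sqrt{3\eta k}}{\omega d^K}+\frac1{450}.$$

For $k\le k_0:=\omega^2d^{2K}/(30\eta)$, the right side is at most $\pi/\sqrt{10}+1/450<\pi/3$. Since $\theta_1$ started at $\pi/2$, it follows that $\operatorname{Im}\zeta_1(x^k)\ge\omega/2$.

f. *The residual stays large.* Let $k\le k_0$. The derivative of $L$ at $x^k$ along the rotation of part d is $-\eta\operatorname{Im}\zeta_1(x^k)$. The velocity of this rotation is tangent to the product of the three spheres and has norm at most $\sqrt3\,d^K$. So the tangential gradient of $L$ has norm at least $\eta\omega/(2\sqrt3\,d^K)$.

In the notation of part d, $(I-gg')Pg=(A'g)(I-gg')A$, and similarly in the other modes. Hence $r_k$ equals $L(x^k)/z^2$ times the norm of this tangential gradient. Therefore

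$$r_k\ge\frac{\eta\omega}{16\sqrt3\,b\,d^K}\ge\frac{\eta\omega}{30\,b\,d^K}=\varepsilon .$$

Finally, $k_0\varepsilon=\omega^3d^K/(900b)\ge d^K/(10^8b^{13})$. ∎

### Proof of Theorem 4

By (3), each unfolding of an $s\times t\times u$ array has full row rank outside a proper algebraic subset. Choose such an array $C$ of unit norm for which all three unfoldings have full row rank. Let $\beta$ be the least of their singular values.

Given the array $Z$ of Lemma 4, form the $ls\times mt\times nu$ Kronecker product $Z\otimes C$, which has unit norm. Use the component matrices $g\otimes I_s$, $h\otimes I_t$ and $e\otimes I_u$.

The matrices $P$ and $B$ of the one-component run are then replaced by $P\otimes C_1C_1'$ and $B\,(C_1C_1')^2$. So (2) produces $g^+\otimes I_s$, and the first part of the residual becomes $\big((I-gg')Pg\big)\otimes C_1C_1'$. The other modes behave in the same way. The new run is therefore $\beta(8b)^{-1/2}$-regular, and its residuals are at least $\beta^2$ times the old ones.

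We apply Lemma 4 with $\varepsilon/\beta^2$ in place of $\varepsilon$. An admissible $\eta$ exists whenever

$$\frac{\varepsilon}{\beta^2}\le\frac{(100b^3d)^{-12d}}{1200\,b^5d^K}. \tag{15}$$

In that case $r_i\ge\varepsilon$ for all

$$0\le i\le\frac{\beta^2d^K}{10^8\,b^{13}\,\varepsilon}. \tag{16}$$

(a) Take $K=\lfloor\beta^2/(8\sigma^2)\rfloor-2$, so that the run is $\sigma$-regular. Since $\sigma\le\beta/8$, we have $K-1\ge\beta^2/(16\sigma^2)$. Take

$$d=\Big\lfloor\frac{\log(1/\varepsilon)}{20\log\log(1/\varepsilon)}\Big\rfloor .$$

For small $\varepsilon$ we have $d\ge2$, condition (15) holds, and the bound in (16) exceeds $\varepsilon^{-1}(\log1/\varepsilon)^{K-1}$.

(b) Take $d=2$ and the largest $K$ satisfying (15). Then $b=O(\log1/\varepsilon)$, which gives the stated regularity. Because (15) fails for $K+1$, we have $2^K\ge\beta^2/(c\,b^{77}\varepsilon)$. The bound in (16) is thus at least $\beta^4/(c\,b^{90}\varepsilon^2)$. For small $\varepsilon$ this exceeds $\varepsilon^{-2}(\log1/\varepsilon)^{-91}$. ∎

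## REFERENCES

Amann, H. & Zehnder, E. Nontrivial solutions for a class of nonresonance problems and applications to nonlinear differential equations. *Annali della Scuola Normale Superiore di Pisa,* 1980, *7,* 539–603.

D'Acunto, D. & Kurdyka, K. Bounding the length of gradient trajectories. *Annales Polonici Mathematici,* 2021, *127,* 13–50.

Hu, S. & Li, G. Convergence rate analysis for the higher order power method in best rank one approximations of tensors. *Numerische Mathematik,* 2018, *140,* 993–1031.

Jarre, F. On Nesterov's smooth Chebyshev–Rosenbrock function. *Optimization Methods and Software,* 2013, *28,* 478–484.

Josz, C. Global convergence of the gradient method for functions definable in o-minimal structures. arXiv:2303.03534, 2023.

Kaplan, D. E. & Rattazzi, R. Large field excursions and approximate discrete symmetries from a clockwork axion. *Physical Review D,* 2016, *93,* 085007.

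Kroonenberg, P. M. & de Leeuw, J. Principal component analysis of three-mode data by means of alternating least squares algorithms. *Psychometrika,* 1980, *45,* 69–97.

Li, J. & Zhang, S. Polar decomposition based algorithms on the product of Stiefel manifolds with applications in tensor approximation. arXiv:1912.10390, 2019.

Li, R.-C., Wang, L. & Yang, M. Convergence analysis of two alternating iterative schemes for Tucker decomposition. arXiv:2605.17793, 2026.

Łojasiewicz, S. *Ensembles semi-analytiques.* Bures-sur-Yvette: Institut des Hautes Études Scientifiques, 1965.

Sun, Y., Bhat, A., Wang, C. & Huang, K. HOQRI: Higher-order QR iteration for low multilinear rank approximation of large and sparse tensors. arXiv:2510.16930, 2025.

Tucker, L. R. Some mathematical notes on three-mode factor analysis. *Psychometrika,* 1966, *31,* 279–311.

Uschmajew, A. A new convergence proof for the higher-order power method and generalizations. *Pacific Journal of Optimization,* 2015, *11,* 309–321.

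Xu, Y. On the convergence of higher-order orthogonal iteration. *Linear and Multilinear Algebra,* 2018, *66,* 2247–2265.

Yomdin, Y. The geometry of critical and near-critical values of differentiable mappings. *Mathematische Annalen,* 1983, *264,* 495–515.

Yomdin, Y. & Comte, G. *Tame geometry with application in smooth analysis* (Lecture Notes in Mathematics, Vol. 1834). Berlin: Springer, 2004.
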